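\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\def\calX{{\cal X}}
\def\mR{{\mathbb R}}
\def\mZ{{\mathbb Z}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\underline{\emph{#1}}}\par\nopagebreak\smallskip\noindent}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Probabilistic comparisons in arbitrary norms -- equal marginals replace Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Let $G$ be an $m\times n$ Gaussian matrix and let $f\leq\|\cdot\|_2$ be any norm. The Slepian and Gordon comparisons bound the uniform deviation of $f(Gx)$ from its mean, over a subset of the sphere, by the Gaussian width $w$ of that subset. We determine what remains of this for non-Gaussian matrices. For every convex $1$-Lipschitz $f$, every $n$, and every subset of the unit ball, a matrix $A$ of independent uniform signs satisfies
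\[
\mE\sup_x|f(Ax)-\mE f(Ax)|\leq Cw+e^{C\sqrt{\log m}}.
\]
The second term is necessary, up to the value of $C$. For matrices with i.i.d.\ $K$-sub-Gaussian rows the bound is $CK(w\sqrt{\log(e+m/w^2)}+m^{1/10}\log^2m)$, and both the first term and the exponent $1/10$ are optimal in that class. If the rows are independent but not identically distributed, the deviation can reach order $\sqrt w\,m^{1/4}$. This answers the question of whether the general matrix deviation inequality extends to sub-Gaussian matrices. The main tool is an increment inequality that uses equality of one-dimensional marginals in place of rotational invariance.

\vspace*{0.25in} \noindent {\bf Index Terms: Random processes; comparison principles; matrix deviation inequality; sign matrices}.

\section{Introduction}
\label{sec:intro}

This paper is about comparisons of random processes of the form $x\mapsto f(Ax)$, where $A$ is a random matrix and $f$ is a norm. For an $m\times n$ matrix $G$ of independent standard normals the answer is classical. If $\calX\subset S^{n-1}$ and $f\leq\|\cdot\|_2$, then the principles of Slepian, Chevet and Gordon \cite{Slep62,Chevet78,Gordon85} give, for both signs $s\in\{-1,1\}$,
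\begin{equation}\label{eq:gauss}
\mE\sup_{x\in\calX}s\big(f(Gx)-\mE f(Gx)\big)\leq w,\qquad w\triangleq\mE\sup_{x\in\calX}h^Tx,
\end{equation}
where $h$ is a standard normal vector. For the Euclidean norm, Stojnic \cite{Stojnic16} obtained both signs from one interpolation of a single maximum. In his calculation the second derivatives of the norm cancel, because the law of each individual vector stays fixed along the interpolation. What is left uses only the length of the gradient. This suggests that (\ref{eq:gauss}) owes more to the constancy of the marginal laws than to their being Gaussian, and that suggestion is our starting point.

For the Euclidean norm, non-Gaussian versions of (\ref{eq:gauss}) are well understood up to constant factors (see, e.g., \cite{KM05,LMPV17,JLPY22,PV25}). Much less is known for other norms. Schechtman \cite{Sch06} showed that $f(Gx)$ has sub-Gaussian increments on the sphere, which leads to the general matrix deviation inequality of \cite[Section 11.1]{Ver18}. His proof uses the independence of $G(x+x')$ and $G(x-x')$, and it is asked in \cite{Ver18} whether the inequality extends to sub-Gaussian matrices. The $\ell_p$ norms are treated in \cite{SW23}, and functions with small mixed second differences in \cite{MP19}. Bartl and Mendelson \cite{BM24,BM25} used Wasserstein distances between marginals to construct non-Gaussian Euclidean embeddings. Oymak and Tropp \cite[Section 1.8]{OT18} observed that universality already fails for the $\ell_1$ norm. It is also known that unbounded entries can cost a factor $\sqrt{\log m}$ even at a single point \cite{Ada05,HT23}. For a general norm and a general set, the best estimate we are aware of comes from a net argument. Up to logarithms it is $w+\sqrt w\,m^{1/4}$ for $w\geq1$, which leaves a polynomial gap.

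We close this gap. The table lists the largest possible value of $\mE\sup_{x\in\calX}|f(Ax)-\mE f(Ax)|$ over all $n$, all norms $f\leq\|\cdot\|_2$, all $\calX\subset S^{n-1}$ of width at most $W\geq1$, and all matrices in the given class. The sub-Gaussian constant is a fixed, sufficiently large number, and $m$ is large.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{||l|l|l||}\hline\hline
Matrix & Worst-case deviation & Determined up to constants and\\ \hline\hline
independent uniform signs & $W+e^{\Theta(\sqrt{\log m})}$ & the constant in the exponent\\ \hline
i.i.d.\ sub-Gaussian rows & $W\sqrt{\log(e+m/W^2)}+m^{1/10}$ & $\log^2m$ in the second term\\ \hline
independent sub-Gaussian rows & $W+\sqrt W\,m^{1/4}$ & $\sqrt{\log m}$ in the second term\\ \hline\hline
\end{tabular}
\end{center}
Thus sign matrices obey the Gaussian bound in every norm, up to an absolute constant, once $w\geq e^{C\sqrt{\log m}}$. On sets of smaller width they can violate it by more than any power of $\log m$.

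The presentation has three parts. Section \ref{sec:general} develops a comparison for two random vectors whose coordinates have nearly the same law, and applies it to i.i.d.\ rows. Section \ref{sec:signs} treats signs. There we count the possible laws of a Rademacher sum and remove the logarithm that multiplies $w$. Section \ref{sec:examples} constructs the matching examples.

\section{A general comparison}
\label{sec:general}

Let $m\geq3$, and let $\calX$ be a nonempty subset of the unit Euclidean ball of $\mR^n$, with width $w$ as in (\ref{eq:gauss}). Call $f:\mR^m\to\mR$ \emph{admissible} if it is convex and $1$-Lipschitz with respect to $\|\cdot\|_2$. The object of our study is
\begin{equation}\label{eq:xi}
\xi(A,f,\calX)\triangleq\mE\sup_{x\in\calX}|f(Ax)-\mE f(Ax)|.
\end{equation}
The rows of $A\in\mR^{m\times n}$ are always independent and $K$-sub-Gaussian. This means that each row $a$ satisfies $\|a^Tx\|_{\psi_2}\leq K\|x\|_2$ for all $x$, where $\|z\|_{\psi_2}=\inf\{t>0:\mE e^{z^2/t^2}\leq2\}$. The upper bounds need neither centering nor isotropy. In their proofs we take $\calX$ finite (by monotone convergence) and $K=1$ (by scaling). The letters $C,c$ denote positive absolute constants that may change from line to line. We write $W_r(z,z')$ for the Wasserstein distance of order $r$ between the laws of $z$ and $z'$. The function
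\[
\omega(p)\triangleq\sqrt{p\log(e+m/p)},\qquad\omega(0)\triangleq0,
\]
is increasing and subadditive. Moments are always of order $p\geq2$.

We use two theorems of Talagrand. The first is convex concentration \cite{Tal95}. If $Y$ has independent coordinates, each confined to an interval of length $b$, and $F$ is convex and $L$-Lipschitz, then
\begin{equation}\label{eq:tal}
\|F(Y)-\mE F(Y)\|_{L_p}\leq CLb\sqrt p.
\end{equation}
The second is the majorizing measure theorem \cite{Tal14}. There are nested partitions ${\cal A}_k$ of $\calX$, with $|{\cal A}_k|\leq2^{2^k}$, such that the diameters $\delta_k(x)$ of the cells containing $x$ satisfy
\begin{equation}\label{eq:mm}
\max_{x\in\calX}\sum_{k\geq0}2^{k/2}\delta_k(x)\leq Cw.
\end{equation}

We also record two elementary estimates. Let $d\in\mR^m$ have independent coordinates with $\|d_i\|_{\psi_2}\leq\delta$ and $\mP(d_i\neq0)\leq q$. By Cauchy--Schwarz, $\mE e^{d_i^2/(2\delta^2)}\leq1+\sqrt{2q}$. Hence $\mP(\|d\|_2^2>2\delta^2(m\sqrt{2q}+t))\leq e^{-t}$, and
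\begin{equation}\label{eq:sparse}
\big\|\,\|d\|_2\big\|_{L_p}\leq C\delta\Big(\sqrt{m\sqrt q}+\sqrt p\Big).
\end{equation}
A variable of $\psi_2$ norm at most $\delta$ exceeds $\delta\sqrt{2\log(e+m/p)}$ in absolute value with probability at most $2(p/m)^2$. For this $q$ the right side of (\ref{eq:sparse}) is $C\delta\sqrt p$. Truncating at that level and applying (\ref{eq:tal}) gives the bound of \cite{HT23}: if $Z\in\mR^m$ has independent coordinates of $\psi_2$ norm at most $C$ and $f$ is admissible, then
\begin{equation}\label{eq:single}
\|f(Z)-\mE f(Z)\|_{L_p}\leq C\omega(p).
\end{equation}

\subsection{Handling pairs with equal marginals}
\label{sec:equal}

Let $(z_i,z_i')$, $1\leq i\leq m$, be independent copies of a square integrable pair $(z,z')$, and put $Z=(z_i)$, $Z'=(z_i')$. Suppose first that $z$ and $z'$ have the same law and that $|z-z'|\leq b$. The distance from $Z$ to $Z'$ may be of order $b\sqrt m$. We show that nevertheless, for every admissible $f$,
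\begin{equation}\label{eq:equal}
\|f(Z)-f(Z')\|_{L_p}\leq Cb\sqrt p.
\end{equation}

Set $J_i=\lfloor z_i/b\rfloor$ and $J_i'=\lfloor z_i'/b\rfloor$, so that $|J_i-J_i'|\leq1$. The identity $\mP(J_i\leq j)=\mP(J_i'\leq j)$ then reads
\[
\mP(J_i=j,\ J_i'=j+1)=\mP(J_i=j+1,\ J_i'=j).
\]
So $(J_i,J_i')$ is exchangeable, even if $(z_i,z_i')$ is not. This is the familiar reversibility of a stationary birth and death chain.

Define $F$ by $F(J)=\mE(f(Z)\,|\,J)$. Since $Z$ and $Z'$ have the same law, also $F(J')=\mE(f(Z')\,|\,J')$. A conditional application of (\ref{eq:tal}) gives
\begin{equation}\label{eq:equal1}
\|f(Z)-F(J)\|_{L_p}=\|f(Z')-F(J')\|_{L_p}\leq Cb\sqrt p.
\end{equation}
Let $S=J+J'$. Given $(J,J')$, draw independent $\hat z_i$, each from the conditional law of $z_i$ given $J_i$. Then $F(J)=\mE(f(\hat Z)\,|\,J,J')$. Given only $S$, the $\hat z_i$ are still independent, and each lies in an interval of length $2b$. Jensen's inequality and (\ref{eq:tal}) give
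\begin{equation}\label{eq:equal2}
\|F(J)-\mE(F(J)\,|\,S)\|_{L_p}\leq\|f(\hat Z)-\mE(f(\hat Z)\,|\,S)\|_{L_p}\leq Cb\sqrt p.
\end{equation}
By exchangeability, $(J',S)$ has the law of $(J,S)$. Thus $F(J')$ satisfies the same bound with the same conditional mean. Together with (\ref{eq:equal1}), this proves (\ref{eq:equal}).

\subsection{Handling pairs with different marginals}
\label{sec:different}

Now assume only that $\|z-z'\|_{\psi_2}\leq\delta$, and put $b=\delta\sqrt{2\log(e+m/p)}$. Let $\tilde z=z'$ if $|z-z'|\leq b$, and $\tilde z=z$ otherwise. By (\ref{eq:sparse}),
\begin{equation}\label{eq:diff1}
\sqrt m\,W_2(\tilde z,z')\leq\big\|\,\|\tilde Z-Z'\|_2\big\|_{L_p}\leq C\delta\sqrt p.
\end{equation}
Enlarging the probability space independently for each coordinate, let $z^*$ have the law of $z$ and be monotonically coupled with $\tilde z$. Since $|\tilde z-z|\leq b$, the two quantile functions differ by at most $b$. Therefore $|z^*-\tilde z|\leq b$, while $\|z^*-\tilde z\|_{L_2}=W_2(z,\tilde z)$. Applying (\ref{eq:tal}) to the Euclidean norm, we get
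\begin{equation}\label{eq:diff2}
\big\|\,\|Z^*-\tilde Z\|_2\big\|_{L_p}\leq\sqrt m\,W_2(z,\tilde z)+Cb\sqrt p\leq\sqrt m\,W_2(z,z')+Cb\sqrt p.
\end{equation}
Finally, $z$ and $z^*$ have the same law and differ by at most $2b$, so (\ref{eq:equal}) applies to them. We have arrived at the following.

\begin{theorem}\label{thm:pair}
Let $Z,Z'\in\mR^m$ be formed from $m$ independent copies of a square integrable pair $(z,z')$. For every admissible $f$ and every $p\geq2$,
\[
\|f(Z)-f(Z')\|_{L_p}\leq C\|z-z'\|_{\psi_2}\,\omega(p)+\sqrt m\,W_2(z,z').
\]
\end{theorem}
\begin{proof}
Pass from $Z$ to $Z^*$ by (\ref{eq:equal}), from $Z^*$ to $\tilde Z$ by (\ref{eq:diff2}), and from $\tilde Z$ to $Z'$ by (\ref{eq:diff1}).
\end{proof}

\subsection{Connecting the pairs}
\label{sec:chain}

Theorem \ref{thm:pair} is useful only for pairs with close marginals, so the chaining has to be restricted to such pairs. Let $p_0\geq2$, $\kappa\geq1$, and $\varepsilon_p\geq0$, and consider the following property.
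\begin{quote}
(P) For each $p=2^k\in[p_0,m]$, every subset of $\calX$ of diameter $\delta$ can be split into at most $e^p$ parts so that $\|f(Ax)-f(Ax')\|_{L_p}\leq\kappa\delta\sqrt p+\varepsilon_p$ whenever $x,x'$ lie in the same part.
\end{quote}
We claim that (P) implies
\begin{equation}\label{eq:chain}
\xi(A,f,\calX)\leq C\Big(\omega(p_0)+\kappa w+\sum_{p=2^k\in[p_0,m]}\varepsilon_p\Big).
\end{equation}

For $p>m$, (\ref{eq:sparse}) with $q=1$ gives the increment bound $C\delta\sqrt p$ without any splitting. After multiplying $\kappa$ by a constant, we may therefore use (P) for those $p$ too, with $\varepsilon_p=0$. Let $k_0=\lceil\log_2p_0\rceil$. For $k\geq k_0$, split every cell of ${\cal A}_k$ according to (P). Let ${\cal C}_k$ be the common refinement of the partitions so obtained at levels $k_0,\dots,k$. Then $\log|{\cal C}_k|\leq4\cdot2^k$. Choose one point in each cell, and let $\pi_k(x)$ be the point chosen in the cell of ${\cal C}_k$ that contains $x$. Since $\calX$ is finite, $\pi_k(x)=x$ for large $k$.

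Put $Y_x=f(Ax)-\mE f(Ax)$. With $p=2^k$, there are at most $e^{8p}$ links $Y_{\pi_{k+1}(x)}-Y_{\pi_k(x)}$, and each has $L_p$ norm at most $2(\kappa\delta_k(x)\sqrt p+\varepsilon_p)$. For $t\geq1$, the probability that some link at this level exceeds $e^9t$ times its bound is at most $e^{8p}(e^9t)^{-p}\leq e^{-p}t^{-2}$. The variables $Y_{\pi_{k_0}(x)}$ are treated in the same way, using (\ref{eq:single}). Summing over $k$, using (\ref{eq:mm}), and integrating over $t$ proves (\ref{eq:chain}).

\begin{corollary}\label{cor:first}
Let $f$ be admissible, let $\calX$ lie in the unit ball, and let $A$ have independent $K$-sub-Gaussian rows.

1) We have $\xi(A,f,\calX)\leq CK\big(w+(1+\sqrt w\,m^{1/4})\sqrt{\log m}\big)$.

2) If the rows are copies of one vector $a$, and $a^Tx$ has the same law for all $x\in\calX$, then $\xi(A,f,\calX)\leq CK\omega(2+w^2)$.
\end{corollary}
\begin{proof}
No splitting is needed in either case. For 1), which is the net bound mentioned in Section \ref{sec:intro}, use (\ref{eq:sparse}) with $q=1$, $p_0=2+w\sqrt m$, and $\kappa=C(1+\sqrt{m/p_0})$. For 2), use Theorem \ref{thm:pair} with $p_0=2+w^2$ and $\kappa=C\sqrt{\log(e+m/p_0)}$.
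\end{proof}

\subsection{Moving away from equal marginals}
\label{sec:iid}

Let the rows be independent copies of $a$, with no condition on the marginals. About $N$ numbers describe a law to accuracy $1/N$ in $W_2$, and this alone would lead to an additive term near $m^{1/6}$. Convex functions see a suitable quantization error only at second order, and we use this to do better. Fix $x\in\calX$ and integers $N,p$ with $m^{1/5}\leq N\leq p/\log^3m$ and $p\leq m$.

\step{1) Quantizing one marginal}
Write $z=a^Tx=q(U)$, where $q$ is the quantile function of $z$ and $U$ is uniform on $(0,1)$. Call the intervals $[2^{-j-1},2^{-j})$ and $[1-2^{-j},1-2^{-j-1})$, $1\leq j\leq\lceil4\log_2m\rceil$, the \emph{pieces}. On the pieces $|q|\leq C\sqrt{\log m}$. The two remaining tails have total length at most $m^{-4}$.

For a piece $I$, let $q_-=\inf_Iq$ and $q_+=\sup_Iq$. Cut $[q_-+1/m,\,q_+-1/m]$, if it is nonempty, into at most $CN\log m$ intervals $Q$ with
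\begin{equation}\label{eq:mesh}
|Q|\leq N^{-1}\min\big(1,\ \mathrm{dist}(Q,\{q_-,q_+\})\big).
\end{equation}
Take their preimages in $I$, and cut these again at the points that divide $I$ into $N$ equal parts. Call the resulting intervals \emph{cells}. Let $\bar q$ be the average of $q$ on each cell, and let $\bar q=q$ outside the cells. Then $\bar q$ is nondecreasing. Put
\[
\bar z=\bar q(U),\qquad r=z-\bar z.
\]
On a cell $E$, the error $r$ has mean zero and $|r|\leq\ell_E\leq1/N$, where $\ell_E$ is the oscillation of $q$ on $E$.

There are at most $CN\log^2m$ cells. The rest of each piece consists of two intervals, on each of which $q$ varies by at most $1/m$. The tails contribute at most $Cm^{-2}$ to $\int q^2$. Hence $\bar q$ is within $C/m$ in $L_2(0,1)$ of a step function with at most $CN\log^2m$ steps, with break points in $m^{-4}\mZ$, and with values in $m^{-1}\mZ$ bounded by $C\sqrt{\log m}$. We call one such step function the \emph{label} of $x$. The number of labels is at most
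\begin{equation}\label{eq:labels}
\exp(C_1N\log^3m)
\end{equation}
for an absolute constant $C_1\geq1$. If $x,x'$ have the same label, then $W_2(\bar z,\bar z')\leq C/m$.

\step{2) Amplifying the error}
Let $1\leq|\Lambda|\leq N$ and $\theta=8\Lambda^2/N^2$. We claim that, in the convex order,
\begin{equation}\label{eq:cx}
\bar z+\Lambda r\ \leq_{\rm cx}\ \bar z+\theta(2U-1).
\end{equation}
The means agree, so it suffices to compare the integrals of the two quantile functions over $(u,1)$ for each $u$ \cite[Section 3.A]{SS07}. Put $t=\bar q(u)$. The integral for the left side is at most $(1-u)t+\mE(\bar z+\Lambda r-t)_+$. The integral for the right side equals $(1-u)t+\mE(\bar z-t)_++\theta u(1-u)$. Thus we need
\begin{equation}\label{eq:call}
\mE(\bar z+\Lambda r-t)_+-\mE(\bar z-t)_+\leq\theta u(1-u).
\end{equation}
A cell contributes to the left side only if $\bar z+\Lambda r$ takes values strictly on both sides of $t$ there. By (\ref{eq:mesh}), these values stay in the interval $[q_-,q_+]$ of the cell's own piece. So only cells of the piece $I$ containing $u$ can contribute, and none does if $u$ is in a tail. A contributing cell $E$ adds at most $(|I|/N)|\Lambda|\ell_E$, and the values of $q$ on it are within $2|\Lambda|/N$ of $t$. Since $q$ is monotone, the oscillations of the contributing cells sum to at most $4|\Lambda|/N$. The left side of (\ref{eq:call}) is therefore at most $4|I|\Lambda^2/N^2$. As $u(1-u)\geq|I|/2$ on $I$, this proves (\ref{eq:cx}).

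Perform the construction independently in every row, so that $Ax=\bar Z+R$. Applying (\ref{eq:cx}) one coordinate at a time gives $\mE f(\bar Z\pm\Lambda R)\leq\mE f(\bar Z)+\theta\sqrt m$ for $1\leq\Lambda\leq N$. Convexity of $f$ along a line gives
\[
|f(\bar Z+R)-f(\bar Z)|\leq\frac1\Lambda\max_\pm\big(f(\bar Z\pm\Lambda R)-f(\bar Z)\big).
\]
The coordinates of $\bar Z$ and of $\bar Z\pm\Lambda R$ are within $2$ of those of $Ax$, so (\ref{eq:single}) applies to all three vectors. Choose $\Lambda=N(p/m)^{1/4}$, which lies in $[1,N]$. Then
\begin{equation}\label{eq:quant}
\|f(Ax)-f(\bar Z)\|_{L_p}\leq C\Big(\frac{\Lambda\sqrt m}{N^2}+\frac{\omega(p)}\Lambda\Big)\leq C\,\frac{(pm)^{1/4}\sqrt{\log m}}N.
\end{equation}

\step{3) Verifying (P)}
Take $p_0=w^2+2C_1m^{1/5}\log^3m$, and for $p\in[p_0,m]$ take $N=\lfloor p/(C_1\log^3m)\rfloor$. Split by labels. By (\ref{eq:labels}) there are at most $e^p$ parts. If $x,x'$ have the same label and $\|x-x'\|_2\leq\delta$, then $\|\bar z-\bar z'\|_{\psi_2}\leq\delta+C/N$. Theorem \ref{thm:pair} for $(\bar z,\bar z')$, and (\ref{eq:quant}) for both points, give
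\[
\|f(Ax)-f(Ax')\|_{L_p}\leq C\delta\,\omega(p)+Cm^{1/4}p^{-3/4}\log^{7/2}m.
\]
This is (P) with $\kappa=C\sqrt{\log(e+m/p_0)}$ and $\sum_p\varepsilon_p\leq Cm^{1/10}\log^{5/4}m$. The outcome is the next theorem.

\begin{theorem}\label{thm:iid}
Let $m\geq3$ and let $A\in\mR^{m\times n}$ have i.i.d.\ $K$-sub-Gaussian rows. For every admissible $f$ and every subset $\calX$ of the unit ball, of width $w$,
\[
\xi(A,f,\calX)\leq CK\Big(w\sqrt{\log(e+m/w^2)}+m^{1/10}\log^2m\Big).
\]
\end{theorem}
\begin{proof}
In (\ref{eq:chain}) we have $\kappa w\leq C\omega(p_0)$ and $\omega(p_0)\leq\omega(w^2)+Cm^{1/10}\log^2m$.
\end{proof}

\section{Sign matrices}
\label{sec:signs}

In this section the entries of $A$ are independent uniform signs, and $a$ denotes one row. We verify (P) with $p_0=e^{C\sqrt{\log m}}$, $\kappa=C$, and $\varepsilon_p=C$. We may assume that $m$ is large, since otherwise $p_0>m$ and (P) is vacuous.

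\subsection{Counting the marginals}
\label{sec:count}

We first show that Rademacher sums have few essentially different laws. Moment matching and Fourier analysis were used to cover other families of sums in \cite{DP15,DKS16}. The subset sum arguments below are in the spirit of \cite{Chang02,TV09}.

\step{1) Passing to characteristic functions}
Let $H=m^{10}$. Consider two laws of the form $a^Tx$, $\|x\|_2\leq1$, whose characteristic functions are within $C/H$ on $H^{-1}\mZ\cap[0,H]$. These functions are even and $1$-Lipschitz, so they are within $C/H$ on $[-H,H]$. Add to both variables an independent normal of standard deviation $1/(4m)$. By Fourier inversion the resulting densities $\rho,\rho'$ differ by at most $Cm/H$. Use $W_2^2\leq2\int t^2|\rho-\rho'|\,dt$ \cite[Theorem 6.15]{Vil09}, and the sub-Gaussian tails for $|t|>m$. The original laws are then within $1/(2m)+Cm^{-3}\leq1/m$ in $W_2$. It is therefore enough to approximate the functions $\prod_j\cos(tx_j)$ to within $C/H$ on this grid.

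The coordinates with $|x_j|\leq H^{-3}$ contribute a factor $e^{-vt^2/2}+O(1/H)$, with $v\in H^{-3}\mZ\cap[0,1]$. There are at most $H^6$ other coordinates, and they can be rounded to $H^{-8}\mZ$. Put $Q=H^2$ and $\alpha_j=x_j/(\pi H)$. It remains to approximate
\[
\varphi(t)=\prod_{j=1}^{n}\cos(\pi t\alpha_j)=e^{-i\pi t\sum_j\alpha_j}\prod_{j=1}^n\beta(\zeta_j(t)),\qquad t\in\{0,1,\dots,Q\}.
\]
Here $n\leq Q^3$, $\beta(s)=(1+e^{2\pi is})/2$, and $\zeta_j(t)\in[-\frac12,\frac12)$ is congruent to $t\alpha_j$ modulo $1$. Each $\alpha_j$, and also their sum, belongs to a fixed set of size $Q^C$. Note that $|\beta(s)|\leq e^{-s^2}$ for $|s|\leq\frac12$. Set
\[
\ell=\log Q,\qquad M=e^{\sqrt\ell},\qquad D=\lceil3\ell\rceil,\qquad d=\lceil3\sqrt\ell\,\rceil,\qquad R=\lceil6\sqrt\ell\,\rceil.
\]

\step{2) Selecting a few coordinates}
Every set $I$ of indices has a subset $I'$ with fewer than $D$ elements such that, for every $t$,
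\begin{equation}\label{eq:select}
|\zeta_j(t)|\leq\frac1{MD}\ \text{ for all }j\in I'\quad\Longrightarrow\quad|\zeta_j(t)|\leq\frac1M\ \text{ for all }j\in I.
\end{equation}
To see this, start with $I'=\emptyset$, and add $j$ whenever a pair $(t,j)$ violates (\ref{eq:select}). Suppose that this produces pairs $(t_1,j_1),\dots,(t_D,j_D)$. Since $2^D>DQ+1$, there is a nontrivial relation $\sum_rc_rt_r=0$ with $c_r\in\{0,\pm1\}$. If $s$ is the first index with $c_s\neq0$, then $|\zeta_{j_s}(t_s)|\leq\sum_{r>s}|\zeta_{j_s}(t_r)|<1/M$. This contradicts the choice of $(t_s,j_s)$.

Make this selection $\lceil\ell M^2D^2\rceil$ times, each time among the indices not yet selected. Let $J$ be the union of the selected sets, so that $|J|\leq e^{C\sqrt\ell}$, and let
\[
S=\Big\{t:\ \sum_{j\in J}\zeta_j(t)^2<\ell\Big\}.
\]
Outside $S$ we have $|\varphi(t)|\leq1/Q$. For $t\in S$, at least one selected set satisfies the premise of (\ref{eq:select}). Hence $|\zeta_j(t)|\leq1/M$ for all $t\in S$ and $j\notin J$.

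\step{3) Compressing the other coordinates}
The matrix $(\zeta_j(t))_{j\notin J,\,t\in S}$ has rank less than $d$. Indeed, take $t_1,\dots,t_d\in S$. There are at least $M^{d/2}\geq Q^{3/2}$ integer combinations of them with coefficients in $[0,\sqrt M)$, and all lie in $[0,d\sqrt MQ]$. Two must coincide, which gives a nontrivial relation $\sum_rc_rt_r=0$ with $|c_r|<\sqrt M$. For $j\notin J$, the number $\sum_rc_r\zeta_j(t_r)$ is then an integer of absolute value at most $d/\sqrt M<1$, so it vanishes.

It follows that the tuples of functions $(1,\zeta_j,\zeta_j^2,\dots,\zeta_j^R)$ on $S$, for $j\notin J$, lie in a real vector space of dimension at most $\binom{d+R}R\leq2^{d+R}$. By Carath\'eodory's theorem for cones, there are weights $\lambda_j\geq0$, at most $2^{d+R}$ of them nonzero, with
\[
\sum_{j\notin J}\lambda_j\zeta_j(t)^r=\sum_{j\notin J}\zeta_j(t)^r,\qquad t\in S,\quad0\leq r\leq R.
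\]
In particular $\sum_j\lambda_j\leq Q^3$. The function $\log\beta$ is analytic and bounded on the disc of radius $1/4$. For $|s|\leq1/M$, its Taylor polynomial of degree $R$ therefore has error at most $C(4/M)^R\leq CQ^{-5}$. So, on $S$,
\[
\Big|\sum_{j\notin J}\log\beta(\zeta_j)-\sum_{j\notin J}\lambda_j\log\beta(\zeta_j)\Big|\leq CQ^{-2}.
\]
Rounding the weights down to $Q^{-2}\mZ$ adds at most $1/Q$. Both sums have nonpositive real part, so their exponentials are within $C/Q$.

Thus $\varphi$ is determined to within $C/Q$ by $\sum_j\alpha_j$, by the $\alpha_j$ with $j\in J$ (which determine $S$), and by the pairs $(\alpha_j,\lambda_j)$ with $\lambda_j\neq0$. These are at most $e^{C\sqrt\ell}$ numbers, each from a set of size $Q^C$. We have shown the following.

\begin{theorem}\label{thm:entropy}
For all sufficiently large $m$, the laws of the Rademacher sums $a^Tx$, over all $n$ and all $\|x\|_2\leq1$, can be divided into at most $\exp(e^{C\sqrt{\log m}})$ classes of $W_2$-diameter at most $1/m$.
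\end{theorem}
\begin{proof}
Group the laws by $v$ and by the data just listed, and apply step 1.
\end{proof}

\subsection{Handling the increments}
\label{sec:increments}

Theorems \ref{thm:pair} and \ref{thm:entropy} already give (P) with $\kappa=C\sqrt{\log m}$. To remove this factor we cover most of the distance between two points by exact symmetries. Theorem \ref{thm:pair} is then needed only over a distance that is $\sqrt{\log m}$ times shorter.

Fix $p\in[p_0,m]$ and a set ${\cal U}\subset\calX$ of diameter at most $\delta$, where $p^{-1/2}\leq\delta\leq2$. We split ${\cal U}$ into at most $e^p$ parts, within each of which
\begin{equation}\label{eq:goal}
\|f(Ax)-f(Ax')\|_{L_p}\leq C\delta\sqrt p.
\end{equation}
Smaller diameters are covered by taking $\delta=p^{-1/2}$, which accounts for $\varepsilon_p=C$.

\step{1) Labelling the points}
Fix $y\in{\cal U}$ and put $\eta=m^{-60}$. Let $I=\{j:|y_j|\geq\eta\}$, so that $|I|\leq\eta^{-2}$. Let $\theta=y_{I^c}/\|y_{I^c}\|_2$ if $\|y_{I^c}\|_2\geq\sqrt\eta$, and $\theta=0$ otherwise. In both cases $\|\theta\|_\infty\leq\sqrt\eta$. Every $x\in{\cal U}$ can be written as
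\[
x=x_I+\lambda\theta+u,\qquad\lambda=\theta^Tx,
\]
where $u$ is supported on $I^c$, $u\perp\theta$, and $\|u\|_2\leq\min(1,2\delta)$.

Round the coordinates of $y_I$ toward zero to signed integer powers of $1+\delta$. The result $\bar y$ satisfies $\|\bar y-y_I\|_2\leq\delta$ and takes at most $C\sqrt p\log m$ values. Put $v=x_I-\bar y$, so that $\|v\|_2\leq2\delta$, and let $L=\sqrt{\log m}$. Replace by zero the coordinates of $v$ with $|v_j|<\eta/m$, and round the others toward zero to signed integer powers of $1+1/L$. The result $\bar v$ satisfies $\|v-\bar v\|_2\leq3\delta/L$. Its coordinates belong to a fixed set of at most $C\log^{3/2}m$ values.

The label of $x$ consists of:
\begin{itemize}
\item the number of $j\in I$ with $(\bar y_j,\bar v_j)=(s,t)$, for every possible pair $(s,t)$;
\item the integer $\lfloor m\lambda\rfloor$;
\item the classes of $a^Tx_I$ and $a^Tu$ from Theorem \ref{thm:entropy}.
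\end{itemize}
The logarithm of the number of labels is at most $C\sqrt p\log^{7/2}m+2e^{C\sqrt{\log m}}$. This is at most $p$ if the constant in $p_0$ is large enough. From now on $x$ and $x'$ have the same label, and primes mark the objects attached to $x'$.

\step{2) The coordinates in $I$}
Let $\iota$ be an involution of the coordinates and let $z\in\mR^n$. Condition on all the sums $A_{ij}+A_{i\iota(j)}$. Then $Az=B+V$ and $A(\iota z)=B-V$, where $B$ is fixed and
\[
V_i=\sum_{j<\iota(j)}\frac{A_{ij}-A_{i\iota(j)}}2\,(z_j-z_{\iota(j)}).
\]
The fractions are conditionally independent, symmetric, and bounded by $1$. So $f(B+V)$ and $f(B-V)$ have the same conditional mean, and (\ref{eq:tal}) gives
\begin{equation}\label{eq:invol}
\|f(Az)-f(A(\iota z))\|_{L_p}\leq C\|z-\iota z\|_2\sqrt p.
\end{equation}

Since the labels agree, some permutation $\pi$ of $I$ fixes $\bar y$ and sends $\bar v$ to $\bar v'$. Every cycle is a product of two involutions of its support. Hence $\pi=\iota_2\iota_1$ with involutions $\iota_1,\iota_2$ that fix $\bar y$. Each of the two moves $x_I\to\iota_1x_I\to\pi x_I$ has length at most $2\|v\|_2\leq4\delta$, and we apply (\ref{eq:invol}) to them. The remaining distance is $\|\pi x_I-x_I'\|_2\leq6\delta/L$. Also $a^T(\pi x_I)$ has the law of $a^Tx_I$, which is within $1/m$ of that of $a^Tx_I'$. Since $\omega(p)\leq CL\sqrt p$ and $\delta\sqrt p\geq1$, Theorem \ref{thm:pair} for this last move yields
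\begin{equation}\label{eq:block}
\|f(Ax_I)-f(Ax_I')\|_{L_p}\leq C\delta\sqrt p\qquad\text{for every admissible }f.
\end{equation}

\step{3) A decoupled pair}
The function $A\mapsto f(Au)$ is convex and $2\delta$-Lipschitz, and $|\mE f(Au)-\mE f(Au')|\leq\sqrt m\,W_2(a^Tu,a^Tu')\leq1$. By (\ref{eq:tal}), the bound (\ref{eq:block}) also holds for the pair $(u,u')$. It holds for $(\lambda\theta,\lambda'\theta)$ as well, by (\ref{eq:sparse}) and $|\lambda-\lambda'|\leq1/m$. Let $\tilde A$ be an independent copy of $A$, and set
\[
\hat Z=Ax_I+\lambda\tilde A\theta+Au,\qquad\hat Z'=Ax_I'+\lambda'\tilde A\theta+Au'.
\]
The three pairs of summands are independent, and translates of admissible functions are admissible. Changing one summand at a time, we obtain
\begin{equation}\label{eq:dec}
\|f(\hat Z)-f(\hat Z')\|_{L_p}\leq C\delta\sqrt p\qquad\text{for every admissible }f.
\end{equation}

\step{4) Returning to the original pair}
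If $\theta=0$, then (\ref{eq:dec}) is (\ref{eq:goal}). Otherwise we show that $a^T\theta$ is almost independent of $(a^Tu,a^Tu')$. Let $E=\{j:\max(|u_j|,|u_j'|)>\eta^{1/4}\}$. Then $|E|\leq2\eta^{-1/2}$ and $\|\theta_E\|_2\leq2\eta^{1/4}$. Outside $E$, the cubes of the lengths of the vectors $(\theta_j,u_j,u_j')$ sum to at most $C\eta^{1/4}$. Apply Lindeberg's replacement to a $1$-Lipschitz function on $\mR^3$ smoothed at scale $s$. Replacing the signs outside $E$ by standard normals changes its expectation by at most $C(s+\eta^{1/4}s^{-2})$. So the law of $(a^T\theta,a^Tu,a^Tu')$ moves by at most $C\eta^{1/12}$ in $W_1$.

Next, delete $\theta_E$ and project $u_{E^c},u_{E^c}'$ onto the orthogonal complement of $\theta_{E^c}$. Because $u,u'\perp\theta$, this costs at most $C\eta^{1/4}$. It makes the first component independent of the other two. Consequently the law of $(a^T\theta,(a^Tu,a^Tu'))$ is within $Cm^{-5}$ of a product law in $W_1$, and hence within $Cm^{-5}$ of the product of its own two marginals.

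We can therefore couple $(Z,Z')=(Ax,Ax')$ with $(\hat Z,\hat Z')$, independently across the rows, so that in each row the two pairs are more than $1/m$ apart with probability at most $m^{-3}$. Call such rows bad. Let $Z^\circ$ equal $Z$ on the bad rows and $Z'$ on the others. By (\ref{eq:sparse}), $\|f(Z')-f(Z^\circ)\|_{L_p}\leq C\delta\sqrt p$.

Condition on the set of bad rows and on the values of $Z$ there. Let $f_0$ be $f$ with those coordinates frozen at those values. It is admissible, it depends only on the good rows, and
\[
|f(Z)-f(Z^\circ)|\leq|f_0(\hat Z)-f_0(\hat Z')|+2/\sqrt m.
\]
The conditional law of the good rows of $(\hat Z,\hat Z')$ has density at most $(1-m^{-3})^{-m}\leq2$ with respect to their unconditional law. Applying (\ref{eq:dec}) to $f_0$ completes the proof of (\ref{eq:goal}).

\subsection{Connecting the two ingredients}

We now have (P) with $p_0=e^{C\sqrt{\log m}}$, $\kappa=C$, and $\varepsilon_p=C$. This gives our main result.

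\begin{theorem}\label{thm:signs}
Let $m\geq3$ and let $A\in\mR^{m\times n}$ have independent uniform $\pm1$ entries. For every convex $1$-Lipschitz $f:\mR^m\to\mR$ and every subset $\calX$ of the unit ball of $\mR^n$, of width $w$,
\[
\mE\sup_{x\in\calX}|f(Ax)-\mE f(Ax)|\leq Cw+e^{C\sqrt{\log m}},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
In (\ref{eq:chain}), $\omega(p_0)\leq C\sqrt{p_0\log m}$ and $\sum_p\varepsilon_p\leq C\log m$.
\end{proof}

Gordon \cite{Gordon85} used (\ref{eq:gauss}) to obtain the dependence $\varepsilon^2$ in the Dvoretzky--Milman theorem. Theorem \ref{thm:signs} gives the same dependence for signs. The Euclidean norm is replaced by $x\mapsto\mE f(Ax)$, which is a norm invariant under permutations and sign changes.

\begin{corollary}
Let $A$ be as in Theorem \ref{thm:signs}, let $f\leq\|\cdot\|_2$ be a norm, and let $0<\varepsilon<1$. Suppose that $\sqrt n+e^{C\sqrt{\log m}}\leq c\,\varepsilon\,\mE f(Ae_1)$. Then with probability at least $0.9$,
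\[
(1-\varepsilon)\,\mE f(Ax)\leq f(Ax)\leq(1+\varepsilon)\,\mE f(Ax)\qquad\text{for all }x\in\mR^n.
\]
\end{corollary}
\begin{proof}
For a unit vector $x$, the coordinates of $Ax$ are independent and symmetric. Jensen's and Khintchine's inequalities give $\mE f(Ax)\geq\mE|a^Tx|\cdot\mE f(Ae_1)\geq2^{-1/2}\mE f(Ae_1)$. Apply Theorem \ref{thm:signs} with $\calX=S^{n-1}$, and then Markov's inequality.
\end{proof}

\section{Matching examples}
\label{sec:examples}

The additive terms have a common cause. A norm can identify $x$ from the empirical distribution of the coordinates of $Ax$, and then evaluate a linear functional chosen for that $x$. Throughout this section $m$ is large, and the rows are independent, symmetric, isotropic, and sub-Gaussian with an absolute constant.

\subsection{A norm that identifies the point}
\label{sec:mechanism}

Let $C\leq k\leq m/2$. Write $A'$ for the first $k$ rows of $A$ and $A''$ for the other $m_1=m-k$ rows, and split vectors in $\mR^m$ accordingly. Let $\calX=\{x_\sigma:\sigma\in\{\pm1\}^k\}\subset S^{n-1}$ have diameter at most a small constant $c_0$. Suppose that there are seminorms $N_\sigma\leq5\|\cdot\|_2$ on $\mR^{m_1}$ such that, for every $\sigma$,
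\begin{equation}\label{eq:margin}
\max_{\tau\neq\sigma}N_\tau(A''x_\sigma)\leq N_\sigma(A''x_\sigma)-\Delta+X_\sigma,\qquad\mE X_\sigma^2\leq Ck.
\end{equation}
Define
\[
f(z)=\max_\tau\Big(N_\tau(z'')+|\tau^Tz'|/\sqrt k\Big).
\]
Using $(t-\Delta)_+\leq t^2/(4\Delta)$, we get
\[
\mE f(Ax_\sigma)\leq\mE N_\sigma(A''x_\sigma)+1+\mE\big(X_\sigma+\|A'x_\sigma\|_2-\Delta\big)_+\leq\mE N_\sigma(A''x_\sigma)+1+Ck/\Delta.
\]
Fix $x_0\in\calX$ and let $\sigma^*$ be the vector of signs of $A'x_0$. It is independent of $A''$. Isotropy and the sub-Gaussian bound give $\mE\|A'x_0\|_1\geq ck$. By (\ref{eq:sparse}) for $k$ rows and $p=k$, we have $\mE\max_\sigma\|A'(x_\sigma-x_0)\|_2\leq Cc_0\sqrt k$. Evaluating the deviation at $x_{\sigma^*}$ and keeping only the term $\tau=\sigma^*$, we find
\begin{equation}\label{eq:lower}
\xi(A,f,\calX)\geq c\sqrt k-Cc_0\sqrt k-1-Ck/\Delta\geq c\sqrt k/2,
\end{equation}
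provided that $\Delta/\sqrt k$ exceeds a large constant. We may add a small multiple of $\|\cdot\|_2$ to $f$ and divide by $7$. Then $f$ is a norm bounded by $\|\cdot\|_2$, and only the constant in (\ref{eq:lower}) changes.

For i.i.d.\ rows the seminorms can be built from test functions. Suppose that $g_\sigma$ are even smooth functions with $|g_\sigma|,|g_\sigma'|,|g_\sigma''|\leq1$ and
\begin{equation}\label{eq:test}
\mE(g_\sigma-g_\tau)(a^Tx_\sigma)\geq\epsilon\quad\text{for all }\tau\neq\sigma,\qquad\epsilon\geq C\sqrt{k/m}.
\end{equation}
Put $\Gamma_\sigma(y)=m_1^{-1}\sum_ig_\sigma(\sqrt{m_1}\,y_i)$ and $N_\sigma(z)=\|z\|_2\,(4+\Gamma_\sigma(z/\|z\|_2))$. The value, gradient and Hessian of $\Gamma_\sigma$ all have norm at most $1$. At a unit vector $y$, the Hessian of $N_\sigma$ is
\[
P\big(\nabla^2\Gamma_\sigma+(4+\Gamma_\sigma-y^T\nabla\Gamma_\sigma)\,\mathrm{Id}\big)P\succeq0,
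\]
where $P$ is the projection onto $y^\perp$. So $N_\sigma$ is a norm. Moreover,
\[
\Big|N_\tau(z)-N_\sigma(z)-m_1^{-1/2}\sum_i(g_\tau-g_\sigma)(z_i)\Big|\leq4\,\big|\,\|z\|_2-\sqrt{m_1}\,\big|.
\]
For $z=A''x_\sigma$ the right side has bounded second moment. Hoeffding's inequality and a union bound over $\tau$ give (\ref{eq:margin}) with $\Delta=\epsilon\sqrt{m_1}$. Thus (\ref{eq:test}) implies (\ref{eq:lower}).

\subsection{Four scenarios}

\step{1) Signs}
Let $n=2^d$, index the coordinates by $v\in\{0,1\}^d$, and put $M=2^{d+2}$. For each set $V$ of nonzero vectors in $\{0,1\}^d$, define $y^V\in\mZ^n$ by
\[
y^V_v=M^d+\mathbf 1_{v\in V}\sum_{l=1}^dv_lM^{l-1}.
\]
Then $a^Ty^V=M^dT_0+\sum_lM^{l-1}T_l$, where $T_0=\sum_va_v$ and $T_l=\sum_{v\in V}a_vv_l$. Since $|T_l|\leq2^d$, the integer $a^Ty^V$ determines $(T_0,\dots,T_d)$. Let $\rho_V$ be its probability mass function.

For a nonempty $S\subset\{1,\dots,d\}$, consider the joint cumulant of $(T_l)_{l\in S}$, with $T_0$ appended when $|S|$ is odd. It equals an even cumulant of a single sign, which is nonzero, times the number of $v\in V$ with $v_l=1$ for all $l\in S$. By inclusion and exclusion these numbers determine $V$. So for $V\neq V'$ some mixed moment of order at most $d+1$ differs. These moments are integers, and the corresponding monomials are bounded by $2^{d(d+1)}$. Hence $\|\rho_V-\rho_{V'}\|_1\geq2^{-d(d+1)}$. The supports lie in a common set of at most $M^{d+1}$ points, so
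\[
\|\rho_V-\rho_{V'}\|_2^2\geq2^{-Cd^2}.
\]

There are $2^{2^d-1}$ sets $V$, and $\|y^V\|_2^2$ is an integer not exceeding $2^{Cd^2}$. For large $d$ we can therefore choose $2^k$ of the sets, with $k=2^{d-1}$, for which $\|y^V\|_2$ has a common value $R$. Put $x_V=y^V/R$. These points have diameter at most $2/M$ and width at most $2\sqrt n/M\leq1$. Let $\chi$ be even, smooth, and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$, and set
\[
g_V(t)=cR^{-2}\Big(\sum_j\rho_V(j)\chi(Rt-j)-\tfrac12\|\rho_V\|_2^2\Big).
\]
Then $\mE(g_V-g_{V'})(a^Tx_V)=\frac c2R^{-2}\|\rho_V-\rho_{V'}\|_2^2\geq2^{-Cd^2}$. So (\ref{eq:test}) holds for $d=\lfloor c\sqrt{\log m}\rfloor$, and (\ref{eq:lower}) gives $\xi\geq c\,2^{d/2}$.

\step{2) Identically distributed rows}
Let $n=N+1$ and $t_l=(N+l)/(2N)$. Let $\Sigma\preceq2\,\mathrm{Id}$ be the covariance of $\pm(t_l,e_l)$, where the sign and $l\in\{1,\dots,N\}$ are uniform and independent. Take $a$ to be this vector with probability $1/2$, and a centered normal vector of covariance $2\,\mathrm{Id}-\Sigma$ otherwise. Then $a$ is symmetric, isotropic, and sub-Gaussian with an absolute constant.

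For $k=\lfloor N/20\rfloor$, a random choice gives $2^k$ vectors $s\in\{\pm1\}^N$ with pairwise inner products at most $N/2$. Let $\chi$ now be odd, smooth, and supported in $[-2,2]$, with $\chi(1)=1$. Set
\[
\gamma=\sqrt{1-\tfrac1{256N}},\qquad x_s=\Big(\gamma,\frac s{16N}\Big),\qquad g_s(t)=\frac c{N^2}\sum_{l=1}^Ns_l\,\chi\big(16N(|t|-\gamma t_l)\big).
\]
The unit vectors $x_s$ have diameter at most $N^{-1/2}$ and width at most $1$. The summands of $g_s$ have disjoint supports away from zero, so the derivative bounds hold. In the first component of the mixture, $|a^Tx_s|=\gamma t_l+s_l/(16N)$, and $g_{s'}(a^Tx_s)$ has mean $cN^{-3}s^Ts'$. In the second, $a^Tx_s$ is normal with variance at least $1/2$. Its density is Lipschitz and $\chi$ is odd, so the mean is $O(N^{-3})$. Hence (\ref{eq:test}) holds with $\epsilon$ of order $N^{-2}$, as long as $N\leq cm^{1/5}$. The largest such $N$ gives $\xi\geq cm^{1/10}$.

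\step{3) Rows with different laws}
Let $1\leq W\leq c\sqrt m$, $\delta^2=W/\sqrt m$, and $k=\lfloor c_1\delta^2m\rfloor$ with $c_1$ small. A random choice gives $2^k$ sets $S_\sigma$ of rows of $A''$, each of size $\lfloor m_1/2\rfloor$, with $|S_\sigma\setminus S_\tau|\geq m_1/8$ for $\sigma\neq\tau$. Index the columns by $0$ and by the $\sigma$, and take independent entries. Let $A_{i\sigma}$ be a uniform sign if $i\in S_\sigma$. Let every other entry equal $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. Put
\[
x_\sigma=\sqrt{1-\delta^2}\,e_0+\delta e_\sigma,\qquad N_\sigma(z)=m^{-1/2}\sum_{i\in S_\sigma}|z_i|.
\]
Then $\mE|(Ax_\sigma)_i|=\sqrt{(1-\delta^2)/2}+\frac\delta2\mE|A_{i\sigma}|$, where $\mE|A_{i\sigma}|$ equals $1$ on $S_\sigma$ and $2^{-1/2}$ off it. Hoeffding's inequality gives (\ref{eq:margin}) with $\Delta=c\delta\sqrt m$. The width is at most $\delta\sqrt{2k}\leq W$, and (\ref{eq:lower}) gives $\xi\geq c\sqrt W\,m^{1/4}$.

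\step{4) The logarithm in Theorem \ref{thm:iid}}
This is the phenomenon of \cite{Ada05,HT23}. Let $5\leq W\leq c\sqrt m$, $k=\lfloor W^2/25\rfloor$, and $L=\log(m/k)$. Take i.i.d.\ symmetric entries whose absolute value is $\sqrt L$ with probability $k/m$. Otherwise let it be the constant, less than $1$, that makes the variance $1$. These entries are sub-Gaussian with an absolute constant. Let $f$ be the Euclidean norm of the $4k$ coordinates largest in absolute value. Then $\mE f(Ae_j)\leq\sqrt{kL+4k}$. A column contains $4k$ large entries with probability at least $\binom m{4k}(k/m)^{4k}(1-k/m)^m\geq e^{-8k}$, and then $f(Ae_j)=2\sqrt{kL}$. For $\calX=\{e_j:j\leq\lceil e^{11k}\rceil\}$ we get $w\leq5\sqrt k\leq W$ and $\xi\geq c\sqrt{kL}$.

\medskip
The four constructions are collected below.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,K_0,m_0$ such that, for $m\geq m_0$, each of the following holds for some $n$, some finite $\calX\subset S^{n-1}$, some norm $f\leq\|\cdot\|_2$, and some $A$ with independent, symmetric, isotropic, $K_0$-sub-Gaussian rows.

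1) The entries are independent uniform signs, $w\leq1$, and $\xi(A,f,\calX)\geq e^{c\sqrt{\log m}}$.

2) The rows are i.i.d., $w\leq1$, and $\xi(A,f,\calX)\geq cm^{1/10}$.

3) For any given $1\leq W\leq c\sqrt m$: the entries are independent and bounded by $\sqrt2$, $w\leq W$, and $\xi(A,f,\calX)\geq c\sqrt W\,m^{1/4}$.

4) For any given $5\leq W\leq c\sqrt m$: the entries are i.i.d., $w\leq W$, and $\xi(A,f,\calX)\geq cW\sqrt{\log(e+m/W^2)}$.
\end{theorem}
\begin{proof}
These are scenarios 1)--4), in the same order.
\end{proof}

A term of order $W$ is needed in every class. For signs, $f(z)=\|z\|_\infty$, and $\calX=\{\pm n^{-1/2}\}^n$, we have $w\leq\sqrt n$ and $\xi\geq\sqrt n-\sqrt{2\log(2m)}$. This remark, Corollary \ref{cor:first}, and Theorems \ref{thm:iid}, \ref{thm:signs}, and \ref{thm:lower} give the table of Section \ref{sec:intro}.

\section{Conclusion}

We determined how much of the Slepian--Gordon comparison in an arbitrary norm survives for matrices with independent sub-Gaussian rows. For i.i.d.\ rows, two points with the same marginal law satisfy the Gaussian increment bound up to a logarithm. The remaining cost comes from the variety of marginal laws that a convex function can tell apart. It is $m^{1/10}$, up to logarithms, for general i.i.d.\ rows, and $e^{\Theta(\sqrt{\log m})}$ for signs. For signs no logarithm multiplies the width.

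Unlike (\ref{eq:gauss}), our bounds hold only up to absolute constants. We have not determined the power of $\log m$ that should accompany $m^{1/10}$, or the constant in the exponent in Theorem \ref{thm:signs}.

\end{document}
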